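\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\val}{\operatorname{val}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\title{The price of arbitrary evaluations\\ for constant payoff in absorbing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Oliu-Barton \cite{OB20} extended the constant-payoff property of absorbing games from discounted evaluations to arbitrary vanishing ones. We show that, for his strategies and for exactly optimal strategies, this extension has an exponential cost. We consider deterministic absorbing games with $d$ actions per player and payoffs in $[0,1]$, compare the payoff with the value of the game being played, and determine the worst-case error of both kinds of strategies up to universal constants. For small $\eta$ and large $d$, error $\eta$ is reached at duration $d^{\Theta(1/\eta)}$ under discounted and finite-horizon evaluations, but only at duration $\Theta(1/\eta)^d$ under arbitrary ones, even nonincreasing. Other Markov strategies reach it at duration $d^{O(\ln(1/\eta)/\eta)}$ under every evaluation. In the worst case, no Markov strategies do so before $d^{\Omega(1/\eta)}$.

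\tableofcontents

\section{Introduction}

\paragraph{Model.} An absorbing game \cite{K74} is a zero-sum stochastic game \cite{S53} whose state changes at most once. Until it does, the players simultaneously choose $i\in I$ and $j\in J$, and Player~2 pays $a_{ij}$ to Player~1. With probability $p_{ij}$ the game is then absorbed, and the payoff is $b_{ij}$ at all later stages. The stage payoffs $g_m$ are aggregated by an \emph{evaluation} $\theta$, a sequence of nonnegative weights with sum $1$. The game with payoff $\E\sum_m\theta_mg_m$ has a value $v_\theta$. We write $v_\la$ for the $\la$-discounted value, set $\|\theta\|=\max_m\theta_m$, and call $1/\|\theta\|$ the \emph{duration}.

\paragraph{Selected past results.} The values $v_\la$ have a limit $v_0$ \cite{K74,BK76}, and in absorbing games $v_\theta\to v_0$ as $\|\theta\|\to0$ \cite{CLS12,Z16}. With $d$ actions one has $v_\la-v_0=O(\la^{1/d})$, with a constant depending on the game \cite{AOB}. The convergence can be this slow. Hansen, Ibsen-Jensen and Miltersen \cite{HIM} analysed a game, close to an example of Kohlberg, whose $T$-stage value approaches $v_0$ only when $T$ is exponential in $d$.

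\paragraph{The constant-payoff property.} Sorin, Venel and Vigeral \cite{SVV10} asked whether almost optimal play can earn the value at a constant rate, so that a fraction $t$ of the total weight yields a fraction $t$ of the value. The answer is positive for discounted absorbing games \cite{SV20} and for all finite discounted games \cite{COZ21}. It is also positive, with Markov strategies, for finite-horizon games \cite{RZ24}. For absorbing games, Oliu-Barton \cite{OB20} obtained it under every vanishing evaluation. He used the \emph{adapted} strategies of Ziliotto \cite{Z18}, which treat the relative weight of the current stage as a discount rate, and showed that their limit behaviour does not depend on the evaluation.

These results concern a fixed game and a duration tending to infinity. They do not say when the property sets in, or whether arbitrary evaluations are harder than discounted ones. The bounds of \cite{AOB,HIM} do not answer this either: the payoff may well be constant, at level $v_\theta$, while $v_\theta$ is still far from $v_0$.

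\paragraph{Main result.} We answer both questions for absorbing games with $p_{ij}\in\{0,1\}$, payoffs in $[0,1]$ and at most $d$ actions per player. The table gives the worst-case duration from which play is $\eta$-optimal and its payoff is $\eta$-constant, for small $\eta$ and $d\ge\eta^{-2}$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & discounted or $T$-stage & arbitrary evaluations\\ \hline
adapted strategies & $d^{\Theta(1/\eta)}$ & $\Theta(1/\eta)^d$\\
optimal strategies & $d^{\Theta(1/\eta)}$ & $\Theta(1/\eta)^d$\\
best Markov strategies & $d^{\Theta(1/\eta)}$ & $d^{\Omega(1/\eta)}$ to $d^{O(\ln(1/\eta)/\eta)}$
\end{tabular}
\end{center}
The first two rows come from a single formula for the error. It is sharp up to universal constants in the number of actions, the duration, and the range of discount rates that the evaluation contains. The last row shows how far the result of \cite{OB20} can be improved by choosing other Markov strategies. A factor $\ln(1/\eta)$ remains open in the exponent of its last entry. We prove no lower bound for history-dependent strategies that are only approximately optimal.

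Our examples add labels to the one-position game of \cite{HIM}. For the upper bounds we borrow two ideas: classifying and rescaling actions by the order of their probability \cite{OB20,SV20}, and relating constant payoff to the derivative of $v_\la$ \cite{COZ21}. The new tool is a substitute for Puiseux exponents that works at a fixed discount rate (Lemma~\ref{exponents}).

\section{Absorbing games}
For $d\geq2$, let $\G_d$ be the set of absorbing games with $|I|,|J|\le d$, $a_{ij},b_{ij}\in[0,1]$ and $p_{ij}\in\{0,1\}$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

\subsection{Strategies and cumulated payoffs}
A \emph{strategy} maps each history of states and actions to a mixed action. It is \emph{Markov} if, before absorption, the mixed action depends only on the stage. As in \cite{OB20}, set
$$\varphi(\theta,t)=\inf\Big\{M\ge1:\sum_{m\le M}\theta_m\ge t\Big\},\qquad \ga_\theta(\si,\tau;t)=\E_{\si,\tau}\sum_{m\le\varphi(\theta,t)}\theta_mg_m .$$
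\begin{definition}
The \emph{gap} of a pair $(\si,\tau)$ is $\sup_{\si'}\ga_\theta(\si',\tau;1)-\inf_{\tau'}\ga_\theta(\si,\tau';1)$. The pair is \emph{optimal} if its gap is $0$. Its \emph{error} $\err_\theta(\si,\tau)$ is the maximum of its gap and of $\sup_{t\in[0,1]}|\ga_\theta(\si,\tau;t)-tv_\theta|$.
\end{definition}

\subsection{Optimal and adapted strategies}
Let $R_m=\sum_{n\ge m}\theta_n$ and $\la_m=\theta_m/R_m$. Stages with $R_m=0$ are ignored. Matrices are extended bilinearly to mixed actions, and
$$B_z=\big(p_{ij}(b_{ij}-z)\big)_{ij},\qquad F(z)=\val B_z\qquad(z\in\mathbb R).$$
The map $F$ is nonincreasing and $z\mapsto z+F(z)$ is nondecreasing.

Let $z_m$ be the normalized value of the game that starts, unabsorbed, at stage $m$, with $z_m=0$ if $R_m=0$. Thus $z_1=v_\theta$. Shapley's equations read
\begin{align}
z_m-z_{m+1}&=\val\big(\la_m(a-z_{m+1})+(1-\la_m)B_{z_{m+1}}\big),\label{sh}\\
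0&=\val\big(\la(a-v_\la)+(1-\la)B_{v_\la}\big).\label{shl}
\end{align}
Playing optimally in \eqref{sh} at every stage gives an optimal Markov pair. Conversely, an optimal pair is an equilibrium, so it remains optimal after every history of positive probability. At each such unabsorbed history, its mixed actions are therefore optimal in \eqref{sh}.

Equation \eqref{shl} holds for $\la=0$ by continuity. For $\la\in[0,1]$, let $(x_\la,y_\la)$ be any optimal pair in \eqref{shl}. The \emph{adapted pair} plays $(x_{\la_m},y_{\la_m})$ at stage $m$.

\subsection{Main results}
The \emph{spread} of $\theta$ is $H(\theta)=\sup_m\ln(\|\theta\|/\la_m)\in[0,\infty]$. Discounted and $T$-stage evaluations have spread $0$.

For $\de>0$, let $N(\de)$ be the largest $k\in\{1,\dots,d\}$ with $(8d/k)^k\le1/\de$, and let $N(\de)=1$ if there is none. Thus $N(\de)=d$ when $\de\le8^{-d}$. Set $\ep(0)=0$ and
$$\ep(\de)=\frac{\de^{1/d}}{N(\de)},\qquad \Lambda(\de,H)=\de^{1/d}\min\Big\{1,\frac{1+H}{N(\de)}\Big\}.$$

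\begin{theorem}[Lower bounds]\label{lower}
There is a universal $\de_0>0$ such that, for all $d\ge2$ and $0<\de\le\de_0$, some game in $\G_d$ with payoffs in $\{0,1\}$ has the following properties.
\begin{itemize}
\item[(i)] For every $\theta$ with $\|\theta\|=\de$ and $H(\theta)=0$, all Markov pairs and all optimal pairs have error at least $c\,\ep(\de)$.
\item[(ii)] For every $H\in[0,\infty]$ there is a nonincreasing $\theta$, with $\|\theta\|=\de$ and $H(\theta)\le H$, for which the adapted pair and all optimal pairs have error at least $c\,\Lambda(\de,H)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Matching upper bound]\label{upper}
For every game in $\G_d$ and every $\theta$, the adapted pair and all optimal pairs have error at most $C\Lambda(\|\theta\|,H(\theta))$.
\end{theorem}

\begin{theorem}[Better Markov strategies]\label{markov}
For every game in $\G_d$ and every $\theta$, some Markov pair has error at most $C\ep\ln(2/\ep)$, where $\ep=\ep(\|\theta\|^{1/8})$.
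\end{theorem}

The table follows from three observations. First, if $8\le K\le d$ is an integer and $1/\de\ge d^K$, then $\ep(\de)\le1/K$. Second, if $K\le\sqrt d$ and $\de=(K/8d)^K$, then $1/\de\ge d^{K/2}$ and $\ep(\de)>1/(8K)$. Third, $\Lambda(\de,\infty)=\de^{1/d}$.

\begin{remark}
Uniform bounds require a restriction on $p$. With one action each, $a=0$, $b=1$ and $p=\la$, the $\la$-discounted error tends to $1/8$ as $\la\to0$. If the $p_{ij}$ are arbitrary and $\kappa$ is the smallest positive one, Theorem~\ref{upper} holds with $C/\kappa$ in place of $C$. Indeed, its proof uses $p_{ij}\in\{0,1\}$ only in Lemma~\ref{balance}, where the last bound is then divided by $\kappa$.
\end{remark}

\section{Proofs}
After some preliminaries, we construct the games of Theorem~\ref{lower}. We then bound the variation of the discounted values and deduce Theorem~\ref{upper}. Theorem~\ref{markov} comes last.

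\subsection{Preliminaries}
The function $\ep$ is nondecreasing and satisfies
\begin{align}
&\la^{1/d}>1/8&&\text{if }N(\la)<d,\label{e1}\\
&\ep(s\la)\le\sqrt s\,(2+\ln s)\,\ep(\la)&&\text{if }s\ge1,\label{e2}\\
&\ep(\la)\ge\sqrt\la/\max\{1,\ln(1/\la)\}\ge\la&&\text{if }0<\la\le1.\label{e3}
\end{align}
The first is immediate. For the others, note that on $[1,d]$ the map $k\mapsto k\ln(8d/k)$ exceeds $2k$ and has derivative larger than $1$. Hence $N(\la)\le\max\{1,\ln(1/\la)\}$ and $N(\la)\le N(s\la)+1+\ln s$.

Let $\chi_m$ be the indicator that the game is not absorbed before stage $m$, and let $(x_m,y_m)$ be the mixed actions played at that stage. For any strategies and any $z$, conditionally on an unabsorbed history at stage $n$,
\begin{equation}\label{id}
\E\sum_{m\ge n}\theta_m(g_m-z)=\E\sum_{m\ge n}\chi_m\big[\theta_m(a(x_m,y_m)-z)+R_{m+1}B_z(x_m,y_m)\big].
\end{equation}
Moreover $\E\sum_{m\ge n}\chi_m\,p(x_m,y_m)\le1$.

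\begin{lemma}\label{guar}
From stage $n$ on, the adapted strategy of Player~1 guarantees
$$\E\sum_{m\ge n}\theta_m(g_m-z)\ge-\sum_{m\ge n}\theta_m(z-v_{\la_m})^+-\sup_{m\ge n}R_{m+1}(z-v_{\la_m})^+.$$
The symmetric statement holds for Player~2.
\end{lemma}
\begin{proof}
By \eqref{shl}, the bracket in \eqref{id} is at least $(v_{\la_m}-z)(\theta_m+R_{m+1}p(x_m,y_m))$.
\end{proof}

\begin{lemma}\label{slow}
If $\|\theta\|=\de$, then $R_n|F(z_n)|\le3\de$ and $R_n|z_n-z_{n+1}|\le4\de$ for all $n$.
\end{lemma}
\begin{proof}
Suppose that $F(z_n)=3\de/R_n+\xi$ with $\xi>0$. Then $R_n>3\de$, because $F(z_n)\le1$. Let Player~1 repeat an optimal action of $B_{z_n}$. Since $\theta_m\le\de$, the expression \eqref{id} with $z=z_n$ is at least
$$\xi R_{n+1}+\E\sum_{m\ge n}\chi_m\theta_m(3R_{m+1}/R_n-1).$$
The sum is nonnegative on every play, since for all $M\ge n$
$$\sum_{m=n}^M\theta_mR_{m+1}=\frac12\Big(R_n^2-R_{M+1}^2-\sum_{m=n}^M\theta_m^2\Big)\ge\frac{R_n-\de}2\sum_{m=n}^M\theta_m\ge\frac{R_n}3\sum_{m=n}^M\theta_m .$$
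So Player~1 guarantees more than $z_n$, a contradiction. The lower bound on $F(z_n)$ is symmetric. Finally, \eqref{sh} gives $R_n|z_n-z_{n+1}|\le\theta_n+R_{n+1}|F(z_{n+1})|\le4\de$.
\end{proof}

\subsection{The lower bounds}
\paragraph{The games.} In the game $\Gamma_{k,r}$, each player names a \emph{level} in $\{1,\dots,k\}$ and a \emph{label} in $\{1,\dots,r\}$. The matrix $a$ is $0$.
\begin{itemize}
\item If Player~1's level is strictly higher, the game is absorbed with payoff $0$.
\item If both the levels and the labels agree, it is absorbed with payoff $1$.
\item Otherwise the game continues.
\end{itemize}
For $z\in(0,1)$ set $\rho=\rho(z)=1+rz/(1-z)$. The mixed actions
$$x_{i,s}=\frac{(\rho-1)\rho^{k-i}}{r(\rho^k-1)},\qquad y_{j,s}=\frac{(\rho-1)\rho^{j-1}}{r(\rho^k-1)}$$
are equalizing in $B_z$. They have full support and $B_z$ is triangular and invertible, so they form its only optimal pair. For $z=0$ the only optimal pair is uniform. Computing the value and using \eqref{shl} gives
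\begin{equation}\label{Fv}
F(z)=\frac z{\rho^k-1},\qquad \rho(v_\la)^k=\frac1\la,\qquad 1-v_\la=\frac r{\la^{-1/k}-1+r}.
\end{equation}
In particular $v_\la$ decreases with $\la$, and $F\ge0$ on $[0,1]$. We also record that $(\ln\rho)'\le1/(z(1-z))$. Counting only absorptions with payoff $1$, the optimal pair of $B_z$ satisfies
\begin{equation}\label{plow}
p(x,y)\ge\frac{k(\rho-1)^2}{r\rho^{k+1}}\ge\frac{k\rho^{-k}}{4(1-z)}\qquad\text{for }z\ge1/2 .
\end{equation}

The next lemma says that fast absorption is costly for one of the players.

\begin{lemma}\label{abs}
Let $1/4\le z'\le z''<1$ and $K=(\rho(z'')/\rho(z'))^k$. Then $F(z')\le4KF(z'')$. Moreover, for any mixed actions $x,y$, set $u=\min_{y'}B_{z'}(x,y')$ and $w=\max_{x'}B_{z''}(x',y)$. Then
$$p(x,y)\le\frac{20kK}{1-z''}\,w-4u .$$
\end{lemma}
\begin{proof}
Write $\rho'=\rho(z')$ and $\rho''=\rho(z'')$. The first claim follows from \eqref{Fv} and $\rho'\ge4/3$. Let $X_i$ be the probability that Player~1's level is at least $i$, and $Y_i$ the probability that Player~2's level is at most $i$.

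Row $(i,s)$ gives $(1-z'')y_{i,s}\le w+z''Y_{i-1}$. Summing over $s$ yields $w+z''Y_i\le\rho''(w+z''Y_{i-1})$, so $w+z''Y_{i-1}\le w(\rho'')^{i-1}$. Since $w\ge F(z'')>0$, the absorption probability $y_{i,s}+Y_{i-1}$ of this row is at most
$$f_i=\min\Big\{1,\frac{4w(\rho'')^{i-1}}{1-z''}\Big\}.$$
Column $(j,s)$ gives $(1-z')x_{j,s}\ge z'X_{j+1}-u^-$. Summing over $s$ yields $z'X_j-u^-\ge\rho'(z'X_{j+1}-u^-)$, so $X_i\le(\rho')^{1-i}+4u^-$. With $f_0=0$,
$$p(x,y)\le\sum_{i=1}^kX_i(f_i-f_{i-1})\le4u^-+\frac{4kKw}{1-z''}.$$
To conclude, use $u^-=u^+-u$ and $u^+\le F(z')\le4KF(z'')\le4Kw$.
\end{proof}

\paragraph{The parameters.} Fix $d$ and $\de\le1/24$, and let $N=N(\de)$. If $N=d$, take $k=d$ and $r=1$. Otherwise take $k=N+1$, $q=\de^{-1/k}$ and $r=\max\{1,\lfloor q/8\rfloor\}$. We claim that
\begin{equation}\label{par}
kr\le d,\qquad N\le k\le2N,\qquad 1-v_\de\ge\de^{1/d}/17,\qquad(1+r)^k\le1/(6\de).
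\end{equation}
If $N=d$, this follows from \eqref{Fv} and $1/\de\ge8^d$. If $N<d$, then $q<8d/k$ and $r\ge q/16$, which give the first three claims. For the fourth, if $q\ge8$ then $1+r\le q/4$. If $q<8$ then $r=1$, and either $N=1$ and $\de\le1/24$, or $N\ge2$ and $1/\de\ge8^N\ge12\cdot2^N$.

Thus $\Gamma_{k,r}\in\G_d$ and $F(1/2)>3\de$. By Lemma~\ref{slow}, $v_\theta>1/2$ whenever $\|\theta\|=\de$. Set
$$D=(1-v_\de)/k\ge\ep(\de)/34 .$$
By \eqref{e3}, a small enough $\de_0$ makes $\de/D$ smaller than any prescribed universal constant.

Both parts of the proof use the following observation. Suppose that $\theta_M>0$, and that absorption occurs in the first $M$ stages with probability at most $1/4$. For $t=1-R_{M+1}$ we have $\ga_\theta(\si,\tau;t)\le t/4$ and $tv_\theta\ge t/2$. Hence
\begin{equation}\label{obs}
\err_\theta(\si,\tau)\ge t/4 .
\end{equation}

\paragraph{Proof of Theorem~\ref{lower} (i).} Since $\la_m\ge\de$ for all $m$, Lemma~\ref{guar} gives $z_m\le v_\de<1$. The optimal pair of $B_{z_{m+1}}$ is unique, so all optimal pairs have the same cumulated payoffs as an optimal Markov pair. It is therefore enough to treat Markov pairs.

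Let $z=v_\theta$ and $\eta=c_1(1-z)/k\ge c_1D$, where $c_1$ is a small universal constant. We may assume $\de\le\eta$. Consider a Markov pair $(x_m,y_m)_m$ with gap at most $\eta$, and let $M=\varphi(\theta,\eta)$. Then $t=1-R_{M+1}\in[\eta,2\eta]$. For $m\le M$ we have $\theta_m\ge\de/2$, so $M\de\le4\eta$.

Let $Z=[z-101\eta,z+4\eta]$. If $c_1$ is small, then $Z\subset[1/4,(1+z)/2]$, and the bound on $(\ln\rho)'$ gives $K\le2$ for any two points of $Z$. By Lemmas~\ref{slow} and~\ref{abs}, $F\le24\de$ on $Z$.

Starting unabsorbed at stage $m$, let $W_m$ be the largest value of $\E\sum_{n\ge m}\theta_ng_n$ that Player~1 can obtain against $(y_n)$. Let $U_m\le W_m$ be the smallest that Player~2 can obtain against $(x_n)$. Then $z-\eta\le U_1\le W_1\le z+\eta$. With $R=R_{m+1}$,
\begin{equation}\label{bell}
W_m-W_{m+1}=R\max_{x'}B_{W_{m+1}/R}(x',y_m),\qquad U_m-U_{m+1}=R\min_{y'}B_{U_{m+1}/R}(x_m,y').
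\end{equation}
As $F\ge0$ on $[0,1]$, the sequence $(W_m)$ is nonincreasing.

We show by induction that $U_m\ge z-\eta-25(m-1)\de$ for $m\le M+1$. Assume this for some $m\le M$, and suppose that $U_{m+1}<U^*:=z-\eta-25m\de$. We have $U^*\in Z$, and $U\mapsto U+RF(U/R)$ is nondecreasing. Hence
$$U_m\le U^*+RF(U^*/R)\le U^*+F(U^*)\le U^*+24\de,$$
contradicting the induction hypothesis.

It follows that $z-101\eta\le U_m\le W_m\le z+\eta$ for $m\le M+1$. Since $R_m\ge1-2\eta$, both $U_m/R_m$ and $W_m/R_m$ lie in $Z$. Apply Lemma~\ref{abs} at each stage and sum, using \eqref{bell}:
$$\sum_{m\le M}R_{m+1}\,p(x_m,y_m)\le\frac{80k}{1-z}(W_1-W_{M+1})+4(U_{M+1}-U_1)\le Cc_1 .$$
For small $c_1$ this gives $\sum_{m\le M}p(x_m,y_m)\le1/4$. By \eqref{obs} the error is at least $\eta/4$. Pairs with gap larger than $\eta$ satisfy this bound as well. \qed

\paragraph{Proof of Theorem~\ref{lower} (ii).} Let $h=\min\{H,k\}$ and $h_0=200$. If $h<h_0$, then $\Lambda(\de,H)\le(1+h_0)\ep(\de)$, and part (i) applies to the $\de$-discounted evaluation. So assume $h\ge h_0$, and set $\Delta=hD$. By \eqref{par}, $\Delta\ge c\Lambda(\de,H)$.

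Let $v<v''<v'$ be the discounted values at the rates $\de$, $\de e^{-h/2}$ and $\de e^{-h}$. Since $h\le k$, \eqref{Fv} gives $1-v'\ge(1-v)/3$. Thus $k(\ln\rho)'\le6/D$ on $[v,v']$, and
$$v''-v\ge\Delta/12,\qquad v'-v''\ge\Delta/12 .$$
Choose $M$ such that $t=1-(1-\de)^M\in[\Delta/48,\Delta/24]$. This is possible because $\de\le D/48$, and we have $t\le M\de\le2t$. Define $\theta$ by
$$\la_m=\de\quad(m\le M),\qquad\la_m=\de e^{-h}\quad(m>M).$$
This evaluation is nonincreasing, with $\|\theta\|=\de$ and $H(\theta)=h$. We have $z_{M+1}=v'$, and $z_m\le v'$ by Lemma~\ref{guar}. By \eqref{sh}, $R_mz_m$ is nonincreasing. Hence, for $m\le M+1$,
$$z_m\ge R_mz_m\ge(1-t)v'\ge v'-\Delta/24\ge v''.$$

\emph{Optimal pairs.} For $m\le M$ we have $F(z_{m+1})\le F(v'')\le2\de e^{-h/2}$. Lemma~\ref{abs} with $z'=z''=z_{m+1}$ gives $p(x_m,y_m)\le120\,\de e^{-h/2}/D$. So absorption in the first $M$ stages has probability at most $10he^{-h/2}\le1/4$. By \eqref{obs} the error is at least $\Delta/192$.

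\emph{The adapted pair.} By \eqref{plow}, it absorbs with probability at least $\de/(4D)$ at each of the first $M$ stages. It survives them with probability $S\le e^{-h/192}\le1/2$. By \eqref{id} with $z=v$, its total payoff is
$$v+S(1-t)(v'-v)\le v'-\Delta/12\le v_\theta-\Delta/24 .$$
Its error is therefore at least $\Delta/24$. \qed

\subsection{Discounted absorbing games}
In \cite{OB20}, an action played with probability of order $\la^e$ receives the exponent $e$. We now construct exponents from a single mixed action. In the applications, the index $0$ below carries the weight of the current stage.

\begin{lemma}\label{exponents}
Let $w_0>0$ and $0\le w_1\le\dots\le w_n$ with $n\le d$, and set $T_i=w_0+\dots+w_i$. Suppose that $T_l\le\la T_{l'}$, where $0\le l<l'\le n$ and $\la\in(0,1)$. Then there is a nonincreasing sequence $\al_0,\dots,\al_n$ with $\al_0=\al_l=1$ and $\al_{l'}=\al_n=0$ such that, for every nonempty $S\subset\{0,\dots,n\}$,
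$$\sum_{e\in S}w_e(\al_e-\al_{\max S})\le32\,\ep(\la)\sum_{e\in S}w_e .$$
\end{lemma}
\begin{proof}
Let $\omega=\la^{-1/d}-1$, and $\omega_i=w_i/T_{i-1}$ for $l<i\le l'$. Since $\prod_i(1+\omega_i)\ge1/\la$, the arithmetic-geometric mean inequality gives $\sum_i\omega_i\ge d\omega$. Let $G$ be the set of these $i$ with $\omega_i\ge\omega/2$. Then $\Omega:=\sum_{i\in G}\omega_i\ge d\omega/2$. Define
$$\al_e=\frac1\Omega\sum_{i\in G,\ i>e}\omega_i .$$
Fix $S$ and let $s=\sum_{e\in S}w_e$, which we may assume positive. The left-hand side in the statement is at most
$$\frac1\Omega\sum_{i\in G,\ i\le\max S}\omega_i\min\{s,T_{i-1}\}.$$
Each $i$ in this sum has $w_i\le s$. Hence $T_i\le s(1+2/\omega)$, and
$$\omega_i\min\{s,T_{i-1}\}=\frac{sw_i}{\max\{s,T_{i-1}\}}\le\frac{2sw_i}{\max\{s,T_i\}}\le2s\int_{T_{i-1}}^{T_i}\frac{dt}{\max\{s,t\}}.$$
The left-hand side is therefore at most $4sQ$, where $Q=(1+\ln(1+2/\omega))/(d\omega)$.

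Let $N=N(\la)$. If $N=1$, then $\ep(\la)>1/8$ by \eqref{e1}, and the trivial bound $s$ suffices. If $N\ge2$, then $d\omega\ge\ln(1/\la)\ge N\ln(8d/N)\ge2N$. The numerator of $Q$ is then at most $\ln(8d/N)$. For $N<d$ this gives $Q\le1/N\le8\ep(\la)$. For $N=d$ we have $\omega\ge\frac78\la^{-1/d}$, so $Q\le3\ep(\la)$.
\end{proof}

\begin{lemma}\label{balance}
Let $0<\mu\le2$ and $A_{ij}=f_{ij}+p_{ij}h_{ij}$, where $|f_{ij}|\le\mu$ and $|h_{ij}|\le1$. Let $x,y$ be mixed actions with $A(x,j)=0$ whenever $y_j>0$. Number the rows so that $x_1\le\dots\le x_n$. Let $\al$ be given by Lemma~\ref{exponents} for $w=(\mu,x_1,\dots,x_n)$ and any admissible $(l,l',\la)$. Then $\bar\al:=\sum_{i\ge1}x_i\al_i\le96\,\ep(\la)$, and
$$\Big|f(x,y)+\sum_{i\ge1}x_i\al_iA(i,y)\Big|\le128\,\ep(\la)\big(\mu+p(x,y)\big).$$
In particular, if $\val A=0$, every optimal pair of $A$ satisfies $|f(x,y)|\le128\,\ep(\mu)(\mu+p(x,y))$.
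\end{lemma}
\begin{proof}
The bound on $\bar\al$ is the case $S=\{0,\dots,n\}$. Let $S_j=\{0\}\cup\{i:p_{ij}>0\}$ and $\beta_j=\al_{\max S_j}$. Since $\sum_jy_j\beta_jA(x,j)=0$, the quantity to be bounded equals
$$\sum_{i,j}x_iy_j\big[\al_if_{ij}+(1-\beta_j)f_{ij}+(\al_i-\beta_j)p_{ij}h_{ij}\big].$$
Its absolute value is at most
$$\mu\bar\al+\sum_jy_j\sum_{e\in S_j}w_e(\al_e-\beta_j)\le\mu\bar\al+32\,\ep(\la)(\mu+p(x,y)).$$
For the last claim, take $(l,l',\la)=(0,n,\mu/(1+\mu))$ and note that $A(i,y)=0$ whenever $x_i>0$.
\end{proof}

Apply this to \eqref{shl}, with $f=\la(a-v_\la)$ and $\mu=\la$. Every optimal pair $(x,y)$ of \eqref{shl} satisfies
\begin{equation}\label{disc}
(1-\la)|B_{v_\la}(x,y)|\le C\ep(\la)(\la+p(x,y)).
\end{equation}
For $\la=0$ both sides vanish.

\begin{proposition}\label{var}
For $0\le\la'\le\la\le1$ with $\la>0$,
$$|v_\la-v_{\la'}|\le C\min\{\la^{1/d},\ \ep(\la)\ln(\la/\la')\}.$$
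\end{proposition}
\begin{proof}
The map $\la\mapsto v_\la$ is continuous on $[0,1]$ and semi-algebraic \cite{BK76}, hence $C^1$ outside a finite set. By Mills' theorem \cite{M56}, the right derivative of $s\mapsto\val(A+sA')$ at $0$ equals $A'(x,y)$ for some optimal pair $(x,y)$ of $A$. Differentiating \eqref{shl}, we find an optimal pair at which
$$a-v_\la-B_{v_\la}=v'_\la\,(\la+(1-\la)p).$$
At this pair we also have $\la(a-v_\la)+(1-\la)B_{v_\la}=0$. Therefore
$$\la v_\la'=-\frac{B_{v_\la}(x,y)}{\la+(1-\la)p(x,y)}.$$
This gives $|\la v_\la'|\le C\ep(\la)$, by \eqref{disc} for $\la\le1/2$ and by \eqref{e3} for $\la>1/2$. Integrating yields the second bound. The first is trivial if $\la^{1/d}>1/8$. Otherwise $N=d$ on $(0,\la]$, and $\int_0^\la\ep(s)\,ds/s=\la^{1/d}$.
\end{proof}

\subsection{General evaluations}
Theorem~\ref{upper} follows from Proposition~\ref{var} and the next result.

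\begin{proposition}\label{gen}
Let $\de=\|\theta\|$ and $L=\ep(\de)+\sup\{|v_{\la_m}-v_\de|:\la_m\le\de\}$. The adapted pair and all optimal pairs have error at most $CL$.
\end{proposition}
\begin{proof}
Write $v=v_\de$. Since $\la_m\le\de/R_m$, Proposition~\ref{var} and \eqref{e2} give
\begin{equation}\label{g1}
|v_{\la_m}-v|+\ep(5\de/R_m)\le CLR_m^{-3/4}.
\end{equation}
Moreover $\sum_{m\ge n}\theta_mR_m^{-3/4}\le4R_n^{1/4}$. By Lemma~\ref{guar}, from any stage $n$ each adapted strategy guarantees $R_nv$ up to $CLR_n^{1/4}$. So the adapted pair has gap at most $CL$, and
\begin{equation}\label{g2}
R_n|z_n-v|\le CL\qquad\text{for all }n.
\end{equation}

We claim that, for both kinds of pairs and at every unabsorbed history of positive probability,
\begin{equation}\label{g3}
R_{m+1}|B_v(x_m,y_m)|\le CL\big(\theta_mR_m^{-3/4}+p_m\big),\qquad\text{where }p_m=p(x_m,y_m).
\end{equation}
For the adapted pair, multiply \eqref{disc} by $R_m$, and use \eqref{g1} together with $|B_v-B_z|=p\,|v-z|$.

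For an optimal pair, we apply Lemma~\ref{balance} to \eqref{sh}, with
$$f=\la_m(a-z_{m+1})+z_{m+1}-z_m,\qquad h=(1-\la_m)(b-z_{m+1}),\qquad\mu=\la_m+|z_m-z_{m+1}|.$$
Lemma~\ref{slow} gives $\mu\le5\de/R_m$. Evaluating \eqref{sh} at $(x_m,y_m)$ gives $\mu\le2\la_m+p_m$ and $f(x_m,y_m)=-(1-\la_m)B_{z_{m+1}}(x_m,y_m)$. Hence
$$R_{m+1}|B_{z_{m+1}}(x_m,y_m)|\le C\ep(5\de/R_m)(\theta_m+R_mp_m).$$
If $\mu=0$ the left-hand side vanishes, so this holds in all cases. Now \eqref{g3} follows from \eqref{g1} and \eqref{g2}.

For any $M$ we have
$$\E\sum_{m\le M}\theta_m(g_m-v)=\E\sum_{m\ge1}\theta_m(g_m-v)-\E\Big[\chi_{M+1}\sum_{m>M}\theta_m(g_m-v)\Big]-R_{M+1}\E\sum_{m\le M}\chi_mB_v(x_m,y_m).$$
The first two terms on the right are at most $CL$ in absolute value, by the guarantees of the adapted strategies or by \eqref{g2}. So is the third, by \eqref{g3}. Finally, $|v-v_\theta|\le CL$, and the weight of the first $\varphi(\theta,t)$ stages differs from $t$ by at most $\de\le L$.
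\end{proof}

\subsection{Better Markov strategies}
The idea is a dichotomy. Either the discounted values at small rates are all close, and the adapted pair works. Or the players can absorb quickly, and almost safely, near any level that these values cross.

Let $\de=\|\theta\|$, $\zeta=\de^{1/8}$ and $\ep=\ep(\zeta)$. Errors never exceed $1$, so we may assume that $\ep$ is below a small universal constant. Then $N(\zeta)\ge2$ by \eqref{e1}, so $\zeta\le1/(8d)$. Also $\zeta\le\ep$ by \eqref{e3}. Set $\mu=\zeta^7$ and $\bar\la=\mu/(1+\mu)\ge\de$. Let $v_-$ and $v_+$ be the minimum and the maximum of $v_\la$ on $[0,\bar\la]$.

\begin{lemma}\label{exit}
If $v_-+4\zeta<z<v_+-4\zeta$, there are mixed actions $x,y$ and $\nu\ge\mu$ such that
$$B_z(x,j)\ge-\nu\ \text{ for all }j,\qquad B_z(i,y)\le\nu\ \text{ for all }i,\qquad\nu\le C\ep\,p(x,y).$$
\end{lemma}
\begin{proof}
The statement is unchanged if we exchange the players and subtract all payoffs from $1$. So we may assume $v_{\bar\la}\ge z$. Then $\mu(a(x_{\bar\la},j)-z)+B_z(x_{\bar\la},j)\ge0$ for all $j$, and $x_{\bar\la}$ belongs to
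$$X=\{x\in\Delta(I):B_z(x,j)\ge-\mu\text{ for all }j\}.$$
Let $\pi_i=\max_{x\in X}x_i$.

\emph{Step 1: some $\pi_i$ lies in $[\zeta^6,\zeta^2]$.} Otherwise $I$ splits into $I_0=\{i:\pi_i>\zeta^2\}$ and $I_1=\{i:\pi_i<\zeta^6\}$. Let $x^\circ\in X$ be the average of one maximizer for each $i$, and let $x=(1-\zeta)x_{\bar\la}+\zeta x^\circ\in X$. Then
$$x_i\ge\zeta^4\ \text{ on }I_0,\qquad\sum_{i\in I_1}x_i\le\zeta^5,\qquad\mu(a(x,j)-z)+B_z(x,j)\ge-2\zeta\mu\ \text{ for all }j.$$
For $s\in(0,1]$, let $x'$ equal $x$ on $I_0$ and $sx$ on $I_1$. Its total mass $|x'|$ is at least $3/4$. Put
$$Q_j=\sum_ix_i'\big[s\mu(a_{ij}-z)+p_{ij}(b_{ij}-z)\big].$$
If $p_{ij}=0$ for all $i\in I_0$, then $Q_j\ge-s\mu(2\zeta+\zeta^5)\ge-4\zeta s\mu|x'|$. Otherwise $p(x',j)\ge\zeta^4$, and $Q_j\ge-2\mu-\zeta^5\ge-3\zeta\,p(x',j)$.

In both cases $Q_j$ becomes nonnegative when $z$ is replaced by $z-4\zeta$. By \eqref{shl}, $v_\la\ge z-4\zeta$ whenever $\la/(1-\la)=s\mu$. As $s$ is arbitrary, $v_-\ge z-4\zeta$, a contradiction.

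\emph{Step 2.} Fix $i^*$ with $\pi:=\pi_{i^*}\in[\zeta^6,\zeta^2]$, and $x\in X$ with $x_{i^*}=\pi$. Let $A=\mu+B_z$. Linear programming duality provides $\hat y\in\mathbb R^J_+$ such that $A(x,j)=0$ whenever $\hat y_j>0$, and
$$\mathbf 1_{\{i=i^*\}}+A(i,\hat y)\le\pi\quad\text{for all $i$, with equality whenever }x_i>0.$$
Since $\pi<1$, we have $\hat y\neq0$. Let $y=\hat y/|\hat y|$ and $\xi=\pi/|\hat y|$. Then $B_z(i,y)\le\xi$ for all $i$. For any $\al$ we have $\sum_ix_i\al_iA(i,y)=\xi(\bar\al-\al_{i^*})$. So Lemma~\ref{balance}, with $f\equiv\mu$ and $\la=\zeta$, gives
$$|\mu+\xi(\bar\al-\al_{i^*})|\le C\ep(\mu+p(x,y)).$$
We use this twice.
\begin{itemize}
\item The choice $(l,l')=(0,i^*)$ is admissible because $\mu\le\zeta\pi$. It has $\al_{i^*}=0$, so $\mu\le C\ep(\mu+p(x,y))$.
\item The choice $(l,l')=(i^*,n)$ is admissible because $T_{i^*}\le\mu+d\zeta^2\le\zeta$ and $T_n>1$. It has $\al_{i^*}=1$ and $\bar\al\le1/2$, so $\xi/2\le\mu+C\ep(\mu+p(x,y))$.
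\end{itemize}
As $\ep$ is small, $\nu=\mu+\xi$ satisfies $\nu\le C\ep\,p(x,y)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{markov}.} If $v_+-v_-\le8\zeta$, the adapted pair has error at most $C\ep$ by Proposition~\ref{gen}. Suppose that $v_+-v_->8\zeta$.

We have $\la_m\le\bar\la$ whenever $R_m\ge2\zeta$, so Lemma~\ref{guar} gives $v_\theta\in[v_--4\zeta,v_++4\zeta]$. We can thus choose $z$ as in Lemma~\ref{exit} with $|z-v_\theta|\le9\zeta$. Take the corresponding $x,y,\nu$, and set
$$p=p(x,y),\qquad M=\lceil\ln(1/\ep)/p\rceil .$$
Then $M\de\le M\nu\le C\ep\ln(1/\ep)\le1/2$. Let the players use $(x,y)$ during the first $M$ stages, and optimal Markov strategies afterwards.

Lemma~\ref{slow} gives $|z_{M+1}-v_\theta|\le8M\de$. By \eqref{id}, each player guarantees $z$ up to $M(\de+\nu)+|z_{M+1}-z|$. The gap is therefore at most $C\ep\ln(1/\ep)$.

The game survives the first $M$ stages with probability at most $e^{-pM}\le\ep$. Conditionally on absorption during these stages, the expected absorbing payoff is $z+B_z(x,y)/p$, which is within $C\ep$ of $z$. Hence $|\E g_m-v_\theta|\le C\ep$ for every $m>M$. The first $M$ stages have total weight at most $M\de$. It follows that $|\ga_\theta(\si,\tau;t)-tv_\theta|\le C\ep\ln(1/\ep)$ for all $t\in[0,1]$. \qed

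\end{document}
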